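# Minimax Limits of Event-Triggered Online Federated Kernel Regression under Symmetric Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Event-triggered federated learning lets a client ignore a sample unless its prediction error is large. This paper determines how much accuracy such a check must give up. We consider $N$ samples that arrive one at a time, with arbitrary inputs, a target in the unit ball of the Hilbert space of a bounded kernel, and IID symmetric log-concave noise. On average, at most $m$ samples may cause an update or a transmission, and the rest are discarded. We show that the minimax mean absolute error is governed by one integral of the hazard rate of the noise. For known noise, an explicit recursion and a converse valid for every triggering rule agree up to one logarithmic factor in the dimension of the kernel. When this dimension grows polynomially, they give the minimax error for all $m\le N$, up to constants that depend only on the kernel and on a bound on the noise density. For these kernels, the full-data rate is attainable with $o(N)$ events if and only if the noise has infinite Fisher information. Under uniform noise, $O(N^{2/3})$ events give mean-square error $O(N^{-2/3})$ for every bounded kernel, whereas methods linear in the labels cannot beat order $N^{-1/2}$ in the worst case. Finally, at a polylogarithmic cost, knowledge of the noise law can be replaced by rough bounds on its scale. This last procedure is not claimed to be computationally efficient.**

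***Index Terms*—Online federated learning, event-triggered communication, set-membership filtering, kernel regression, data censoring, minimax rates.**

## I. Introduction

Devices that learn from data streams spend energy on every model update and every transmission. A common remedy is to act only on samples that the current model predicts badly. Set-membership filtering is built on this innovation check [1]–[3]. Gogineni, Werner, Huang and Kuh [4] combined it with partial model sharing to obtain ETPSO-Fed, an online federated method for kernel regression. Their simulations show that the check saves communication with little visible loss of accuracy. Their analysis, however, covers only the method without the check, and the threshold is found by grid search. This leaves a basic question open: how rare can the events be before accuracy must suffer?

Earlier work addresses two sides of this question. The first is censoring, which has been used for distributed detection [5] and estimation [6]. The closest work is that of Berberidis, Kekatos and Giannakis [7]. They bound the error of innovation-censored LMS and RLS in finite dimension, with IID regressors and Gaussian noise, but give no converse over all censoring rules. Loss-dependent communication for distributed kernel learning is studied in [8].

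The second is the effect of the noise law when all data are available. Bounded noise permits rates faster than those of least squares in parametric models [9]–[11], and irregular noise does so in nonparametric models [12]. The general mechanism is the balance between Hellinger distance and dimension [13]. For symmetric log-concave noise, Hellinger rates can be attained adaptively in location estimation [14], [15] and linear regression [16], and [15] expresses these rates through quantiles. These results do not limit the number of samples that may be retained.

This paper gives, to our knowledge, the first matching bounds on the trade-off between accuracy and the number of events. A budget of $m$ events has a value $\Lambda(m,\delta)$ at accuracy $\delta$, which depends on the noise but not on the kernel. The kernel has a dimension $d(\delta)$. For a well-specified model with IID symmetric log-concave noise, we prove the following.

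1. With the noise law known, an explicit recursion attains mean absolute error $O(\delta)$ once $\Lambda(m,\delta)$ exceeds a constant multiple of $(1+d(\delta/2))\log(4/\delta)$. The inputs may be chosen adversarially (Theorem 1).
2. No protocol attains error below $\delta/8$ if $\Lambda(m,\delta)\le d(\delta)/76$, even with messages of unlimited length (Theorem 2).
3. When $d$ grows polynomially, the logarithm disappears. A vanishing event rate is then compatible with the full-data error rate exactly when the Fisher information is infinite (Theorem 3).
4. A protocol that knows only rough bounds on the noise scale loses at most polylogarithmic factors (Theorem 4).

The budget counts every sample that is retained in any form, and broadcasts by the server are free and immediate. The converse also holds for uplink messages from clients with unlimited memory, provided that there are at least $N/d(\delta)$ clients and each transmits only on receiving a sample. We make no claim about fewer clients that accumulate data silently.

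Section II defines the model. Section III presents the recursion, and Section IV states and proves the results. Section V works out examples, and Section VI concludes.

## II. Preliminaries

Throughout, $C$ denotes a sufficiently large universal constant unless stated otherwise, and $\asymp$ denotes equality up to constant factors.

### A. Kernel Regression

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $\kappa$, and write $\mathbf z(x)=\kappa(\cdot,x)$. A model with $D$ random Fourier features is the special case $\mathcal H=\mathbb R^D$. There are $K$ clients. In round $n=1,\dots,N$, one client receives $x_n$, predicts $\hat y_n$, and then observes

$$y_n=f(x_n)+\nu_n. \tag{1}$$

We write $\mathbf z_n=\mathbf z(x_n)$ and make the following assumptions throughout.

**A1:** $\kappa(x,x)\le1$ for all $x$, and $\|f\|_{\mathcal H}\le1$.

**A2:** The active client and its input may depend arbitrarily on $f$ and on all earlier rounds.

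**A3:** The noise $\nu_n$ is independent of everything that precedes the observation of $y_n$. Its density $p$ is even and log-concave, with $p(0)\le P$ for a given $P\ge1$.

### B. Event-Triggered Online Federated Learning

All parties know the round index and a common record kept by the server. The active client predicts from this information and $x_n$. After seeing $y_n$, it either discards the sample or declares an *event*. In an event it sends an arbitrary message, which is added to the record. Protocols may be randomized. A purely local update also counts as an event.

A protocol has *budget* $m$ if its expected number of events is at most $m$ for every $f$ and every input rule. For $1\le m\le N$, the minimax error is

$$\mathcal E(N,m)=\inf_{\text{budget }m}\ \sup_{f,\ \text{inputs}}\ \frac1N\sum_{n=1}^N\mathbb E\,|\hat y_n-f(x_n)|. \tag{2}$$

Thus $\mathcal E(N,N)$ is the error of the best centralized online learner. The mean-square error (MSE) is defined by squaring the summand inside the expectation.

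### C. Dimension of the Kernel

Let $d(\delta)$ be the largest $k$ for which there are inputs $x_1,\dots,x_k$ such that each $\mathbf z(x_i)$ has distance at least $\delta\sqrt k$ from the span of its predecessors. This is a variant of the fat-shattering dimension. It is nonincreasing, and $d(\delta)\le\delta^{-2}$. We also use a normalized form of the maximal information gain [17]:

$$\Gamma(\delta)=1+\sup_{k,\,x_1,\dots,x_k}\log\det\Big(\mathbf I+\frac1{k\delta^2}\sum_{i=1}^k\mathbf z(x_i)\mathbf z(x_i)^{\mathrm T}\Big)\le1+\delta^{-2}.$$

Since $\log(1+ts)\le\max\{1,t\}\log(1+s)$ for $s,t\ge0$, any $k$ inputs satisfy

$$\log\det\Big(\mathbf I+\frac1{c\,\Gamma\delta^2}\sum_{i=1}^k\mathbf z(x_i)\mathbf z(x_i)^{\mathrm T}\Big)\le\Gamma+\frac kc\qquad(c>0,\ \Gamma\ge\Gamma(\delta)). \tag{3}$$

*Lemma 1:* For $0<\delta\le1$,

$$\Gamma(\delta)\le2+2\sum_{j\ge0}d(2^{j-1}\delta)\le2+2\,d(\delta/2)\log_2(4/\delta).$$

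The proof is in Appendix A.

### D. Value of an Event Budget

Let $\bar F(t)=\Pr(\nu>t)$. The hazard rate is $\lambda(t)=p(t)/\bar F(t)$, with $\lambda=\infty$ where $\bar F=0$. Log-concavity makes $\lambda$ nondecreasing. For $0<u\le1/2$, define $\tau(u)$ by $\bar F(\tau(u))=u$, and put $g(u)=\lambda(\tau(u))$. Then $g$ is nonincreasing, while $ug(u)=p(\tau(u))$ is nondecreasing. Define

$$\boxed{\ \Lambda(m,\delta)=2N\int_0^{m/(2N)}\min\{1,\delta g(u)\}^2\,du.\ } \tag{4}$$

The integral runs over the $m$ most extreme of the $N$ noise values. The integrand measures what a value at tail probability $u$ reveals about a shift of size $\delta$.

The function $\Lambda$ is concave in $m$ and nondecreasing in both arguments. With $r=m/(2N)$, we have $g(r)\le g(u)\le rg(r)/u$ for $u\le r$. Integrating gives

$$m\min\{1,\delta g(r)\}^2\le\Lambda(m,\delta)\le m\min\{1,2\delta g(r)\}\le4NP\delta. \tag{5}$$

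## III. Hazard-Triggered Online Federated Learning Strategy (HT-Fed)

Fix an accuracy $\delta\in(0,1/2]$ and a tail probability $r\in(0,1/2]$. HT-Fed weights an innovation by the clipped hazard rate

$$\varphi(t)=\chi(t)\,\mathbf 1\{t>\tau(r)\},\qquad\chi(t)=\min\{1,\delta\lambda(t)\}. \tag{6}$$

The server keeps a model $\mathbf w_n$ and a positive operator $\mathbf A_n$, as in the online Newton step [18]. Changes to $\mathbf A_n$ are randomly sampled, an idea used for kernels in [19].

Two features let the recursion work with very few events. First, the error threshold widens at unfamiliar inputs. Second, $\mathbf A_n$ changes at times chosen without looking at the current label, at a rate proportional to that widening. Algorithm 1 gives the details.

---

**Algorithm 1: HT-Fed.** The parameters are $\delta$, a score $\varphi$, a slope $\beta$, and a number $\Gamma\ge\Gamma(\delta)$.

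**Initialization:** $\mathbf w_1=\mathbf 0$ and $\mathbf A_1=4\Gamma\,\mathbf I$.

**For** $n=1$ to $N$:

**At the active client:** Predict $\hat y_n$, the value $\mathbf w_n^{\mathrm T}\mathbf z_n$ clipped to $[-1,1]$. Compute

$$\omega_n^2=\mathbf z_n^{\mathrm T}\mathbf A_n^{-1}\mathbf z_n,\qquad\rho_n=\max\{\delta,\omega_n\},\qquad\epsilon_n=y_n-\hat y_n,$$

$$\psi_n=\varphi(\epsilon_n-\rho_n)-\varphi(-\epsilon_n-\rho_n).$$

With probability $q_n=\beta\rho_n/16$, declare a *metric event* and send $\mathbf z_n$. Otherwise, if $\psi_n\ne0$, declare an *innovation event* and send $(\mathbf z_n,\psi_n)$.

**At the server:** After a metric event, set (with $0/0=0$)

$$\mathbf w_{n+1}=\mathbf w_n+\frac{\hat y_n-\mathbf w_n^{\mathrm T}\mathbf z_n}{\omega_n^2}\mathbf A_n^{-1}\mathbf z_n,\qquad\mathbf A_{n+1}=\mathbf A_n+\frac{\mathbf z_n\mathbf z_n^{\mathrm T}}{\rho_n^2}.$$

After an innovation event, set

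$$\mathbf w_{n+1}=\mathbf w_n+\frac{\psi_n}{2\rho_n}\mathbf A_n^{-1}\mathbf z_n,\qquad\mathbf A_{n+1}=\mathbf A_n.$$

Without an event, nothing changes.

**EndFor**

---

With the score (6), the innovation check is $|\epsilon_n|>\tau(r)+\rho_n$. With $D$ features, a round takes $O(D^2)$ operations. For a general kernel, the client sends $x_n$, and the matrix inversion lemma reduces all computations to kernel evaluations.

The *LMS form* of HT-Fed takes $\Gamma=2\delta^{-2}$ and omits metric events. Then $\rho_n=\delta$, and the recursion is simply

$$\mathbf w_{n+1}=\mathbf w_n+\frac{\delta}{16}\,\psi_n\mathbf z_n. \tag{7}$$

## IV. Performance Analysis

### A. Achievability

We first analyze a general score, since Section IV-D needs an estimated one. Let $\varphi:\mathbb R\to[0,1]$ be nondecreasing and zero on $(-\infty,0]$, and put $\Phi(b)=\mathbb E\varphi(\nu+b)$. Suppose that there are $0<h\le r$ and $\theta\in(0,1]$ such that, with $\beta=\theta h/\delta$:

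**S1:** $\mathbb E\varphi(\nu)^2\le h$.

**S2:** $\Phi(b)-\Phi(0)\ge\beta(b-2\delta)$ for $0\le b\le2$.

**S3:** $\Pr(\varphi(\nu)>0)\le r$, and $\varphi\ge h/(2r)$ wherever $\varphi>0$.

*Proposition 1:* Let **S1**–**S3** hold, with $\delta\le1/2$ and $Nh\ge\Gamma$. Then Algorithm 1 has mean absolute error at most $C\delta/\theta$ and at most $CNr$ expected events. The LMS form satisfies the same bounds and has MSE at most $C\delta^2/\theta$.

*Proof:* Condition on the past and on $x_n$, and drop the index $n$. Put

$$\xi=f(x)-\hat y,\qquad G=\big(\Phi(|\xi|-\rho)-\Phi(0)\big)_+,\qquad W=G|\xi|/\rho.$$

We have $|\xi|\le2$. Also $G\le W$, because $G>0$ forces $|\xi|>\rho$. Taking $b=2$ in **S2** gives $\beta\le1$, and $\rho\le1/2$, so $q\le1/2$.

*Step 1: moments of the score.* By symmetry of the noise,

$$\operatorname{sign}(\xi)\,\mathbb E\psi=\Phi(|\xi|-\rho)-\Phi(-|\xi|-\rho)\ge G,$$

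and $\mathbb E\psi=0$ if $\xi=0$. For $b\ge0$ we have $\varphi(\nu+b)^2-\varphi(\nu)^2\le2(\varphi(\nu+b)-\varphi(\nu))$. Moreover, $\varphi(\nu+b)-\varphi(\nu)\ge h/(2r)$ when $\varphi(\nu+b)>0=\varphi(\nu)$. Hence

$$\mathbb E\psi^2\le2h+2G,\qquad\Pr(\psi\ne0)\le2r+2rG/h. \tag{8}$$

If $|\xi|\ge6\rho$, then **S2** gives $G\ge\beta(|\xi|-3\rho)\ge\beta|\xi|/2$. In all cases, therefore,

$$\xi^2/\rho\le36\rho+2W/\beta. \tag{9}$$

*Step 2: drift.* Let $V=(f-\mathbf w)^{\mathrm T}\mathbf A(f-\mathbf w)$, so that $V_1\le4\Gamma$. A metric event projects $\mathbf w$, in the $\mathbf A$-norm, onto the slab $\{\mathbf v:|\mathbf v^{\mathrm T}\mathbf z|\le1\}$. The slab contains $f$, and the projected model predicts $\hat y$. So this event increases $V$ by at most $\xi^2/\rho^2$.

Without a metric event, $V$ changes by

$$-\frac{\psi\,(f(x)-\mathbf w^{\mathrm T}\mathbf z)}{\rho}+\frac{\psi^2\omega^2}{4\rho^2}.$$

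For $\xi\neq0$, the unclipped error $f(x)-\mathbf w^{\mathrm T}\mathbf z$ has the sign of $\xi$ and at least its magnitude. The expected change is therefore at most $-W+(h+G)/2\le-W/2+h/2$.

Multiplying (9) by $\beta/16$ gives $q\xi^2/\rho^2\le36q+W/8$. Combining the two cases yields

$$\mathbb E[V_{n+1}-V_n]\le\mathbb E\big[36q_n+h/2-W_n/8\big]. \tag{10}$$

*Step 3: metric events.* Let $J$ be the number of metric events, and let $J'$ count those with $\rho_n=\delta$. Each of the other $J-J'$ events doubles $\det(\mathbf A/(4\Gamma))$. Since $\rho_n\ge\delta$, inequality (3) gives $(J-J')\log2\le\Gamma+J/4$. Thus $J\le2J'+3\Gamma$. As $\mathbb EJ'\le N\beta\delta/16\le Nh/16$, we obtain

$$\sum_n\mathbb Eq_n=\mathbb EJ\le4Nh,\qquad\sum_n\mathbb E\rho_n\le64N\delta/\theta.$$

*Step 4: conclusion.* Summing (10) gives $\sum_n\mathbb EW_n\le1200Nh$. By (8), the expected number of events is at most $CNr$. By (9), $\sum_n\mathbb E[\xi_n^2/\rho_n]\le CN\delta/\theta$. The error bound follows from $2|\xi|\le\rho+\xi^2/\rho$.

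In the LMS form, (10) holds with $q_n=0$, and $\rho_n=\delta$. The same summation then bounds $\sum_n\mathbb E\xi_n^2$ by $CN\delta^2/\theta$. □

*Lemma 2:* The score (6) satisfies **S1**–**S3** with $h=\Lambda(2Nr,\delta)/(2N)$ and $\theta=1/(32P)$.

*Proof:* **S1** holds with equality, while **S3** and $h\le r$ follow from (5).

For **S2**, note that $\bar F(1/(4P))\ge1/4$ and $\lambda(1/(4P))\ge\lambda(0)=2p(0)$. Hence $p\ge p(0)/2$ on $(-1/(4P),0]$. For $t\ge0$ and $0\le b\le2$, the density is therefore at least $p(t)/2$ on $(t-b/(8P),t)$, so

$$\Pr(t-b<\nu\le t)\ge\frac{b\,p(t)}{16P}. \tag{11}$$

The function $\chi$ is continuous on $[0,\infty)$, because $\lambda$ tends to infinity at a finite endpoint of the support. Consequently $\chi\,d\varphi\ge\frac12d(\varphi^2)$ as measures, including at the jump at $\tau(r)$. Using $p\ge\chi\bar F/\delta$, we get

$$\Phi(b)-\Phi(0)=\int\Pr(t-b<\nu\le t)\,d\varphi(t)\ge\frac b{32P\delta}\int\bar F\,d(\varphi^2)=\frac{bh}{32P\delta}.\qquad\square$$

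***Theorem 1:*** Let **A1**–**A3** hold with $p$ known, and let $\delta\le1/2$.

1. If $\Lambda(m,\delta)\ge C\,\Gamma(\delta)$, then HT-Fed can be run with budget $m$ and mean absolute error at most $CP\delta$.
2. If $\Lambda(m,\delta)\ge C\delta^{-2}$, then its LMS form can be run with budget $m$ and MSE at most $CP\delta^2$.

*Proof:* Let $C_0\ge2$ be the constant in the event bound of Proposition 1, and take $r=m/(C_0N)$. By concavity, $Nh=\Lambda(2m/C_0,\delta)/2\ge\Lambda(m,\delta)/C_0$. Apply Lemma 2 and Proposition 1 with $\Gamma=\Gamma(\delta)$ or $\Gamma=2\delta^{-2}$. □

*Remark 1 (partial sharing):* With $D$ features, suppose that (7) is applied only to $M$ coordinates, drawn uniformly after $x_n$ is chosen. The expected change of $V$ is multiplied by exactly $M/D$. Part 2 therefore holds with $M$ coordinates per event if $\Lambda(m,\delta)\ge C(D/M)\delta^{-2}$. We do not prove that the factor $D/M$ is necessary.

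### B. Converse

The next lemma bounds the information carried by any set of labels in terms of its probability. Put

$$S(y)=p(y-\delta)+p(y+\delta),\qquad R(y)=\frac{p(y-\delta)-p(y+\delta)}{S(y)},$$

with $R=0$ where $S=0$.

*Lemma 3:* Let $\tau=\tau(m/(2N))$, $h=\Lambda(m,\delta)/(2N)$ and $\zeta=\chi(\tau)^2$. For every measurable set $B$,

$$\int_BSR^2\le30h+\zeta\int_BS.$$

*Proof:* It suffices to show that $\int S(R^2-\zeta)_+\le30h$. This is trivial if $\zeta=1$, so assume $\zeta<1$.

Where $\bar F(t)>0$, monotonicity of $\lambda$ gives $\bar F(t-2\delta)\le e^{2\delta\lambda(t)}\bar F(t)$. Since $p=\lambda\bar F$, it also gives $p(t-2\delta)\le e^{2\delta\lambda(t)}p(t)$. For $y\ge0$ and $t=y+\delta$, it follows that

$$0\le R(y)\le\tanh(\delta\lambda(t))\le\chi(t),\qquad S(y)\le2p(t-2\delta).$$

By symmetry,

$$\int S(R^2-\zeta)_+\le4\int_\tau^\infty p(t-2\delta)\chi(t)^2\,dt.$$

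Let $t_*=\inf\{t\ge\tau:\chi(t)=1\}$. On $(\tau,t_*)$ we have $p(t-2\delta)\le e^2p(t)$. If $t_*<\infty$, the integral over $(t_*,\infty)$ equals $\bar F(t_*-2\delta)\le e^2\bar F(t_*)$. The right-hand side is thus at most $4e^2\int_\tau^\infty p\chi^2=4e^2h\le30h$. □

***Theorem 2:*** Let **A1**–**A3** hold. If $\Lambda(m,\delta)\le d(\delta)/76$, then $\mathcal E(N,m)\ge\delta/8$, even for inputs fixed in advance. If $K\ge N/d(\delta)$, the bound also holds when clients may store all their samples, transmit only in their own rounds, and are charged only for uplink messages.

*Proof:* We use a sequential version of Assouad's method [20]. Let $d=d(\delta)$, and take $x_1,\dots,x_d$ from its definition. Let $\mathbf u_i$ be the Gram–Schmidt basis of their features, and let $\sigma_i=\mathbf u_i^{\mathrm T}\mathbf z(x_i)\ge\delta\sqrt d$. For independent uniform signs $s_i$, set

$$f=\sum_{i=1}^ds_i\frac{\delta}{\sigma_i}\mathbf u_i.$$

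Then $\|f\|\le1$ and $f(x_i)=c_i+s_i\delta$, where $c_i$ depends only on $s_1,\dots,s_{i-1}$. If $d>N$, presenting $x_1,\dots,x_N$ once each forces error at least $\delta$. Otherwise, present $x_i$ for $\lfloor N/d\rfloor$ consecutive rounds, called phase $i$, and ignore the remaining rounds.

Reveal the protocol's random bits at the outset. At the start of phase $i$, reveal all earlier signs and data. Within the phase, reveal the label at every event. In each round, the prediction is then determined by the revealed history, and an event occurs exactly when $y-c_i$ lies in a set $B$ determined by that history. The same is true for clients with memory if the rounds of a phase go to distinct clients.

Let $\pi$ be the conditional probability of $s_i=1$, and let $v=4\pi(1-\pi)$ be the conditional variance of $s_i$. Let $Q_\pm$ be the laws of the round's outcome, a label or silence, given $s_i=\pm1$. By Bayes' rule, the expected decrease of $v$ in this round is

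$$4\pi^2(1-\pi)^2\int\frac{(dQ_+-dQ_-)^2}{\pi\,dQ_++(1-\pi)\,dQ_-}\le v\Delta,\qquad\Delta=\int\frac{(dQ_+-dQ_-)^2}{dQ_++dQ_-}.$$

Writing $a=\int_BS$, we have

$$\Delta=\int_BSR^2+\frac{\big(\int_BSR\big)^2}{2-a},$$

where the second term is the contribution of silence. If $a\le1$, Cauchy–Schwarz bounds it by the first term. If $a>1$, use $\int SR=0$ and Cauchy–Schwarz on the complement of $B$ to get $\Delta\le\int SR^2$. In both cases Lemma 3 gives $\Delta\le60h+2\zeta a$.

The conditional probability of an event is at least $va/4$. The expected decrease of $v$ is therefore at most $60h+8\zeta\Pr(\text{event})$. By (5), its total over all rounds of all phases is at most

$$60Nh+8\zeta m\le38\,\Lambda(m,\delta)\le d/2.$$

Each phase starts with $v=1$, so the expected final variances of the phases sum to at least $d/2$.

Every prediction has conditional expected error at least $2\delta\min\{\pi,1-\pi\}\ge\delta v/2$, and $\mathbb Ev$ is nonincreasing within a phase. The total expected error is at least $\lfloor N/d\rfloor\,\delta d/4\ge N\delta/8$. □

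*Remark 2 (IID inputs):* Suppose that the unit ball realizes every pattern $\pm\delta$ on some $k$ points. Draw the inputs independently and uniformly from these points, and reveal them. For protocols that discard samples, the signs remain conditionally independent, and each round affects only one variance. The same calculation gives error at least $\delta/4$ whenever $\Lambda(m,\delta)\le k/76$.

### C. The Minimax Trade-off

Say that a kernel has *exponent* $\eta\in(0,2]$ if $d(\delta)\asymp\delta^{-\eta}$ as $\delta\to0$. The Fisher information of the noise is $\int(p')^2/p$. As usual, it is infinite if $p$ has a jump.

***Theorem 3:*** Let **A1**–**A3** hold with $p$ known, and let the kernel have exponent $\eta$. Let $\delta_*=\delta_*(N,m)$ be the unique solution of

$$\Lambda(m,\delta)=\delta^{-\eta}. \tag{12}$$

1. For all $1\le m\le N$, we have $\mathcal E(N,m)\asymp\min\{1,\delta_*\}$, with constants depending only on $P$ and the kernel. If $\eta=2$, the minimax MSE has order $\min\{1,\delta_*^2\}$.
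2. For fixed $p$, there are budgets $m_N=o(N)$ with $\mathcal E(N,m_N)=O(\mathcal E(N,N))$ if and only if the Fisher information is infinite.

*Proof:* 1) The function $\delta^\eta\Lambda(m,\delta)$ increases continuously from $0$ to $\infty$, so $\delta_*$ is well defined. Lemma 1 gives $\Gamma(\delta)=O(\delta^{-\eta})$. Theorem 1 therefore applies at a large constant multiple of $\delta_*$. If that multiple exceeds $1/2$, predicting zero suffices. Theorem 2 applies at a small constant multiple of $\min\{1,\delta_*\}$. The MSE bounds follow from part 2 of Theorem 1 and Jensen's inequality.

2) Put $I(r)=\int_0^rg^2$. We first show that $I(1/2)$ is finite exactly when the Fisher information is finite. Let $\mu(u)=ug(u)=p(\tau(u))$. If $p$ jumps at the end of its support, then $\mu(0+)>0$, and both quantities are infinite. Otherwise $\mu(0+)=0$, and $\mu'(u)=-(p'/p)(\tau(u))$ almost everywhere, so the Fisher information is $2\int_0^{1/2}(\mu')^2$. Monotonicity gives $0\le\mu'\le g$, and Hardy's inequality gives $\int_0^{1/2}(\mu/u)^2\le4\int_0^{1/2}(\mu')^2$. This proves the equivalence.

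By (5), $\Lambda(N,\delta)\ge N\min\{1,2p(0)\delta\}^2$. Hence $\delta_N:=\delta_*(N,N)=O(N^{-1/(2+\eta)})$.

Suppose that $I(1/2)<\infty$. Then $\Lambda(m,\delta)\le2N\delta^2I(m/(2N))$, and $I(m_N/(2N))\to0$ whenever $m_N=o(N)$. Thus $\delta_*(N,m_N)/\delta_N\to\infty$.

Suppose instead that $I(1/2)=\infty$. Monotone convergence gives $\Lambda(N,\delta_N)/(N\delta_N^2)\to\infty$. On the other hand,

$$\Lambda(N,\delta_N)-\Lambda(2Nr,\delta_N)\le N\delta_N^2g(r)^2.$$

We can therefore let $r_N\to0$ so slowly that $\Lambda(2Nr_N,\delta_N)\ge\Lambda(N,\delta_N)/2$ for large $N$. Then $\delta_*(N,2Nr_N)\le2^{1/\eta}\delta_N$. Part 1 completes both directions. □

### D. Unknown Noise

The threshold and the score can be learned from the stream within the same event budget.

***Theorem 4:*** Given the kernel, $P$, $N\ge2$ and $m$, there is one protocol with the following properties for every noise law satisfying **A3** and $p(0)\ge1/P$. It has budget $m$. Under **A1** and **A2**, its mean absolute error is at most $C_P\,\delta\log N$ for every $\delta\le1/2$ such that

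$$\Lambda(m,\delta)\ge C_P\,(\Gamma(\delta)+\log N)\log^4N. \tag{13}$$

Here $C_P$ depends only on $P$.

The proof is in Appendix B. For kernels with an exponent, the error is within a polylogarithmic factor of $\mathcal E(N,m)$. The calibration uses Gaussian integrals that we do not claim can be computed efficiently.

## V. Examples

The linear kernel on the unit ball of $\ell^2$ has exponent $\eta=2$. So does the Gaussian kernel on $\mathbb R^L$, because distant inputs have nearly orthonormal features.

The Sobolev kernel of order $s>L/2$ on $[0,1]^L$ has exponent $\eta=L/s$. Indeed, on a grid of $k$ points, unit-height bumps with disjoint supports have norm $O(k^{s/L-1/2})$, which gives the lower bound on $d$. Conversely, the $2^d$ functions in the proof of Theorem 2 are $2\delta$-separated in the supremum norm, and the unit ball has metric entropy $O(\delta^{-L/s})$ in that norm [21].

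Table I evaluates (4) and (12). An *edge of order* $\alpha\ge1$ means $p(t)\asymp(\gamma-|t|)^{\alpha-1}$ on the support $(-\gamma,\gamma)$, so that $g(u)\asymp u^{-1/\alpha}$. Uniform noise has $\alpha=1$. For Gaussian noise $g(u)^2\asymp\log(1/u)$, and for Laplace noise $g$ is constant.

**Table I. Orders of magnitude for a kernel of exponent $\eta$, a fixed noise law, and $\delta\le1$.**

| Noise | $\Lambda(m,\delta)$ | $\mathcal E(N,m)$ | Events needed for the full-data rate |
|---|---|---|---|
| Laplace | $m\delta^2$ | $m^{-1/(2+\eta)}$ | $N$ |
| Gaussian | $m\min\{1,\delta^2\log(eN/m)\}$ | $m^{-1/\eta}+(m\log(eN/m))^{-1/(2+\eta)}$ | $N$ |
| Edge, $\alpha>2$ | $m\min\{1,\delta^2(N/m)^{2/\alpha}\}$ | $m^{-1/\eta}+(m^{1-2/\alpha}N^{2/\alpha})^{-1/(2+\eta)}$ | $N$ |
| Edge, $1\le\alpha<2$ | $\min\{m,N\delta^\alpha\}$ | $m^{-1/\eta}+N^{-1/(\alpha+\eta)}$ | $N^{\eta/(\alpha+\eta)}$ |

Four consequences follow.

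1. Under Gaussian noise, which is the law simulated in [4], $m$ events are worth at most order $m\log(eN/m)$ ordinary samples. An innovation check that keeps the full-data rate can reduce the number of events only by a constant factor.
2. Bounded noise alone does not allow a vanishing event rate at the full-data error rate, as the row $\alpha>2$ shows. What matters is how sharply the density ends.
3. Under uniform noise, the recursion (7) attains MSE $O(N^{-2/3})$ with $O(N^{2/3})$ events for every bounded kernel. By contrast, kernel ridge regression, and Online-Fed and PSO-Fed of [4], are linear in the labels. For fixed inputs, their MSE is the same under uniform and Gaussian noise of equal variance. By Theorem 2, their worst-case MSE for $\eta=2$ is at least of order $N^{-1/2}$, however much they communicate.
4. With $D$ features, $\Gamma(\delta)\le1+D\log(1+\delta^{-2})$. Under uniform noise, HT-Fed attains mean absolute error $O(D\log N/N)$ with $O(D\log N)$ expected events in the whole network. Neither bound depends on $K$ or on any excitation condition.

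## VI. Conclusions

For sequential kernel regression with symmetric log-concave noise, the accuracy that an event budget can buy is found by comparing the hazard integral (4) with the dimension of the kernel. With known noise and a bounded density, the comparison is sharp up to constants for kernels of polynomial dimension, and up to one logarithm in the dimension in general. For kernels of polynomial dimension, infinite Fisher information is exactly the condition under which almost all samples can be discarded without losing the optimal rate. The optimal MSE for smooth kernels, and a converse that also limits message length, are not settled here.

## Appendix A: Proof of Lemma 1

Let $t_i=\sup\{t:d(t)\ge i\}$, with $\sup\emptyset=0$. Order any $k$ features greedily, each time choosing the one farthest from the span of those already chosen. The resulting distances satisfy $\sigma_1\ge\dots\ge\sigma_k$, so the first $i$ points show that $\sigma_i\le t_i\sqrt i$. Their Gram matrix $\mathbf G_k$ therefore satisfies $\det\mathbf G_k\le k!\prod_{i\le k}t_i^2$.

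Let $\boldsymbol\Sigma=\mathbb E[\mathbf z\mathbf z^{\mathrm T}]$ under the uniform distribution on a finite list of inputs. Expanding in principal minors, with $\mathbf G_k$ formed from $k$ independent draws, gives

$$\det(\mathbf I+\boldsymbol\Sigma/\delta^2)=\sum_{k\ge0}\frac{\mathbb E\det\mathbf G_k}{k!\,\delta^{2k}}\le\sum_{k\ge0}4^{-k}\prod_{i\le k}\Big(\frac{2t_i}\delta\Big)^2\le\frac43\prod_i\max\Big\{1,\frac{2t_i}\delta\Big\}^2.$$

Now $\log\max\{1,2t_i/\delta\}\le\#\{j\ge0:t_i>2^{j-1}\delta\}$, and $\#\{i:t_i>t\}\le d(t)$. This proves the first inequality. The second holds because $d$ is nonincreasing and vanishes beyond $1$. □

## Appendix B: Proof of Theorem 4

Constants in this appendix may depend on $P$. Put $\ell=1+\lceil\log_2N\rceil$ and $H(\delta)=\Gamma(\delta)+5\log N$. The idea is to estimate noise quantiles by counting how often an auxiliary predictor misses a tube.

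**1) An auxiliary predictor.** Fix $\gamma\ge0$ and $\delta$, and write $\Gamma=\Gamma(\delta)$. Call a round an *alarm* if $|y-\tilde y|>\gamma$, where $\tilde y$ is the auxiliary prediction. We construct a predictor that changes only at alarms and whose number $T$ of alarms always satisfies

$$T\le5Z+28\Gamma, \tag{14}$$

where $Z$ counts the rounds with $|\nu|>\gamma-\delta$. The construction combines defensive forecasting [22] with the Gaussian mixture bound of [23].

Let $F$ be a centered Gaussian process with covariance $\kappa/(10\Gamma)$. After alarms at $x_1,\dots,x_T$, with $s_i=\operatorname{sign}(y_i-\tilde y_i)$, put

$$U(F)=\prod_{i\le T}\Big(1+\frac{s_i}2\tanh\frac{F(x_i)-\tilde y_i}\delta\Big).$$

At input $x$, predict the unique $\tilde y$ with $\mathbb E_F[U(F)\tanh((F(x)-\tilde y)/\delta)]=0$. This choice keeps $\mathbb E_FU(F)=1$.

On the span of the alarm features, represent $F$ by a vector with law $\mathcal N(\mathbf 0,\mathbf I/(10\Gamma))$. Write this vector as the projection of $f$ plus $\mathbf v$. The second derivative of $\log(1\pm\frac12\tanh t)$ is at least $-2$, so

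$$\log U(F)\ge\log U(f)+(\text{a term linear in }\mathbf v)-\delta^{-2}\sum_i(\mathbf v^{\mathrm T}\mathbf z_i)^2.$$

Integrate against the Gaussian density. Pairing $\mathbf v$ with $-\mathbf v$ shows that dropping all linear terms can only reduce the integral. Hence

$$1\ge U(f)\,e^{-5\Gamma}\det\Big(\mathbf I+\frac1{5\Gamma\delta^2}\sum_i\mathbf z_i\mathbf z_i^{\mathrm T}\Big)^{-1/2}.$$

By (3), $\log U(f)\le5.5\Gamma+T/10$.

An alarm with $|\nu|\le\gamma-\delta$ has $s_i(f(x_i)-\tilde y_i)>\delta$ and contributes at least $0.3$ to $\log U(f)$. Any other alarm contributes at least $-0.7$. So $\log U(f)\ge0.3T-Z$, and (14) follows.

**2) Estimating a quantile.** For $1/N\le u<1/2$, *test* $\gamma$ by running a fresh auxiliary predictor for $\lceil H/u\rceil$ rounds, where $H=H(\delta)$. The test stops and *fails* as soon as $T>120H$. Otherwise it *passes*.

If $\bar F(\gamma-\delta)\le u$, then $Z$ is binomial with mean at most $3H$. By Chernoff's bound, $Z\le18H$ except with probability $e^{-H}$, and then the test passes by (14). If $\bar F(\gamma)\ge120u$, symmetry and unimodality give each round a conditional alarm probability of at least $240u$. The test then fails except with probability $e^{-H}$. So, except with probability $N^{-5}$,

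$$\text{pass}\ \Rightarrow\ \bar F(\gamma)<120u,\qquad\text{fail}\ \Rightarrow\ \bar F(\gamma-\delta)>u. \tag{15}$$

Let $\delta\in[1/N,1/2]$ be a power of two. We may declare that $0$ fails and that $\lceil P\rceil N$ passes, because $\bar F(t)\le e^{-2t/P}$ for $t\ge0$. Bisection on multiples of $\delta$ then finds, with $O(\ell)$ tests, a passing value $\gamma_u$ whose predecessor fails. If (15) holds for these tests, then

$$\bar F(\gamma_u)<120u,\qquad\bar F(\gamma_u-2\delta)>u. \tag{16}$$

**3) Building a score.** For $r\le1/2$, let $\gamma=\gamma_{r/120}$ and $\gamma'=\gamma_{r/28800}$, and put $w=\gamma'-\gamma+2\delta$. By (16), $\bar F(\gamma)<r$ and

$$\Pr(\gamma-2\delta<\nu\le\gamma')>r/240.$$

Thus $w$ is a positive multiple of $\delta$, and $p(t)\ge r/(240w)$ at $t=\max\{\gamma-2\delta,0\}$. Applying (11) at this $t$ gives

$$\Pr(\gamma-b<\nu\le\gamma)\ge\frac{r(b-2\delta)}{3840Pw},\qquad0\le b\le2.$$

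Consequently, $\varphi=(\delta/w)\mathbf 1_{(\gamma,\infty)}$ satisfies **S1**–**S3** with the computable values $h=r\delta^2/w^2$ and $\theta=1/(3840P)$. If an erroneous test produces $w\le0$, the score is discarded.

Moreover, $\gamma>\tau(r)$ and $\gamma'-2\delta<\tau(r/28800)\le\tau(r)+11/g(r)$, since the hazard rate is at least $g(r)$ beyond $\tau(r)$. Hence $w\le4\delta+11/g(r)$, and

$$h\ge j(r,\delta)/225,\qquad\text{where }j(r,\delta)=r\min\{1,\delta g(r)\}^2. \tag{17}$$

**4) The protocol.** Use epochs of lengths $1,2,4,\dots,n_*$, where $N/2<n_*\le N$ and the last epoch may be cut short. Let $C_1$ be a large constant and put $m'=m/(C_1\ell)$.

In an epoch of length $n$, carry out Step 3 in parallel for every pair $(r,\delta)$ of powers of two in $[1/N,1/2]$ such that

$$H(\delta)\le\min\Big\{\frac{nr}{C_1\ell},\ \frac m{C_1\ell^4}\Big\}. \tag{18}$$

The first bound ensures that the tests fit in the epoch and that their levels satisfy $u\ge1/N$.

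To predict in an epoch of length $n$, consider the scores from the preceding epoch that satisfy $nh\ge\Gamma(\delta)$ and $nr\le m'$. Run Algorithm 1 afresh with one that has the smallest $\delta$. If there is none, predict zero.

There are $O(\ell^4)$ tests in total, each with at most $121H(\delta)$ alarms. By (18), they cause at most $m/3$ events. By Proposition 1, runs with valid scores cause $O(\ell m')\le m/3$ expected events. Some test violates (15) with probability $O(\ell^4N^{-5})$. This contributes $O(1/N)$ to the error and at most $m/3$ expected events, since tests are run only if $m\ge C_1\ell^4$. The protocol therefore has budget $m$.

**5) The error.** Let $\delta$ satisfy (13). By (5), $\delta\ge1/N$, and we may round $\delta$ up to a power of two. Concavity gives $\Lambda(m',\delta)\ge\Lambda(m,\delta)/(C_1\ell)$. Split the integral (4) for $m'$ into the range $u\le2/N$ and at most $\ell$ dyadic ranges. This yields a power of two $r\in[1/N,m'/(2N)]$ with

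$$Nj(r,\delta)\ge\frac{\Lambda(m',\delta)-4}{2\ell}\ge C_2\ell H(\delta),$$

where $C_2$ can be made as large as needed by increasing $C_P$.

Consider an epoch of length $n$, and put $k=n_*/n$ and $r_k=\min\{kr,1/2\}$. If $k\delta>1/2$, then $n\le2N\delta$. If $n<C_2\ell H(\delta)$, then $n\le4NP\delta$ by (5) and (13). In either case, the total error of the epoch is at most $2n=O(N\delta)$.

In the remaining case, monotonicity of $ug(u)$ gives $g(r_k)\ge rg(r)/r_k$, and hence $j(r_k,k\delta)\ge\min\{1/2,\,k\,j(r,\delta)\}$. It follows that

$$n\,j(r_k,k\delta)\ge C_2\ell H(\delta)/2,\qquad nr_k\le m'.$$

Also, $H(k\delta)\le H(\delta)\le m/(C_1\ell^4)$ by (5) and (13). The pair $(r_k,k\delta)$ therefore satisfied (18) in the preceding epoch, and by (17) its score is eligible when the tests are correct. Proposition 1, applied conditionally on the start of the epoch, bounds the expected total error of the epoch by $O(nk\delta)=O(N\delta)$. Summing over at most $\ell$ epochs completes the proof. □
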